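# The alternative theorem on all convex subsets, with applications to duality and convexity-preserving mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a continuous mapping from an open convex set $K\subseteq\mathbb R^d$ into a locally convex space, ordered by a closed convex cone $P$ that admits a strictly positive functional. We ask when $G(C)+P$ is convex for every convex $C\subseteq K$. If $\operatorname{int}P\neq\emptyset$, this means that the Gordan alternative holds on every convex subset and for every right-hand side. A known sufficient condition is $*$-quasiconvexity. We prove that it is necessary at every point, except those near which $G$ factors through a real tree. It is therefore necessary and sufficient when, for instance, $G$ has rank at least two on a dense set.

Three applications are given. A continuous mapping $K\to\mathbb R^m$ that takes convex sets to convex sets, and is constant on no nonempty open set, is linear-fractional or factors through a tree near every point. A continuous program whose equality constraints have rank at least two at one point has zero duality gap, for all compact convex subsets and all right-hand sides, exactly when multiplication by a positive affine function makes it convex. Finally, we describe the polynomial mappings that have the property.

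**Key Words.** Theorem of the alternative, $*$-quasiconvex mapping, convexlike mapping, duality gap, real tree.

## 1 Introduction and statement of the problem

In optimization, an alternative theorem is seldom applied only once: constraints are added and right-hand sides are perturbed. Convex mappings withstand both operations, and we want to know which other mappings do.

Consider a locally convex space $Y$, a closed convex cone $P\subseteq Y$ with nonempty interior and positive polar $P^*$, and a continuous mapping $G:K\to Y$ on a convex set. Given a nonempty convex $C\subseteq K$ and $w\in Y$, the alternative says that exactly one of the following holds:
$$\exists\,x\in C:\quad G(x)-w\in-\operatorname{int}P;\tag{1}$$
$$\exists\,p^*\in P^*\setminus\{0\}:\quad\langle p^*,G(x)-w\rangle\ge0\quad\forall\,x\in C.\tag{2}$$
As we check in Section 2, it is valid for all $C$ and $w$ if and only if
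$$G(C)+P\ \text{ is convex for every convex }C\subseteq K.\tag{3}$$
Condition (3) also makes sense for cones with empty interior, which describe equality constraints.

For one set and one right-hand side, Flores-Bazán, Hadjisavvas and Vera [4] characterized the alternative by the pointedness of $\operatorname{cone}(G(C)-w+\operatorname{int}P)$. Ruiz Galán [10] characterized a Gordan theorem on a fixed set through infsup-convexity. For (3), a sufficient condition is known. The mapping $G$ is *$*$-quasiconvex* [5] if $\langle p^*,G(\cdot)\rangle$ is quasiconvex for each $p^*\in P^*$. It is shown in [4] that this is equivalent to the natural quasiconvexity of Tanaka [13] and that, under a semicontinuity hypothesis, it implies (3). Related sufficient conditions appear in [9].

Our question is whether (3) implies $*$-quasiconvexity. There is an obvious obstruction. If a curve $\gamma$ satisfies (3), then so does $\gamma\circ h$ for every continuous real function $h$, however much $h$ oscillates. Our main result, Theorem 4.1, says that locally there is no other kind of obstruction, provided that curves are allowed to branch. We know of no earlier converse of this type for a general cone.

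The case $P=\{0\}$ has its own history, since (3) then says that $G$ takes convex sets to convex sets. Schöpf [12] proved that a Gâteaux differentiable mapping of this kind, defined on a whole space, is affine or has collinear range (we follow the account in [8]). Injective mappings that preserve segments are treated in [1], and mappings that preserve betweenness in [6, 7]. Continuity alone does not give such conclusions: Paszkiewicz [8] constructed a square-filling curve that maps every interval onto a convex set. Theorem 5.1 describes what remains true for continuous mappings of several variables.

Section 2 contains the definitions. In Section 3 we study (3) along segments and characterize it when $Y=\mathbb R^2$ and $P\ne\{0\}$. Section 4 contains the main theorem and examples that delimit it. Section 5 treats convexity-preserving mappings, Lagrangian duality and polynomial mappings.

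## 2 Notation and preliminary results

We write $[x,y]$ and $]x,y[$ for closed and open segments, $\operatorname{co}(A)$ for the convex hull of $A$, and $\operatorname{cone}(A)=\bigcup_{t\ge0}tA$. The set of strictly positive functionals is
$$P^\#\doteq\{p^*\in Y^*:\langle p^*,p\rangle>0\ \ \forall\,p\in P\setminus\{0\}\}.$$

**Assumption.** Unless stated otherwise, $K\subseteq\mathbb R^d$ is nonempty, open and convex, $Y$ is a real Hausdorff locally convex space, $P\subseteq Y$ is a closed convex cone with $P^\#\neq\emptyset$, and $G:K\to Y$ is continuous.

In finite dimension, $P^\#\ne\emptyset$ just means that $P\cap(-P)=\{0\}$. This can always be arranged by passing to $Y/(P\cap(-P))$. If $P=\{0\}$, then $P^\#=Y^*$.

Whenever a functional $p^*$ has been chosen, we put $f\doteq\langle p^*,G(\cdot)\rangle$, and $\{f<\ell\}$ stands for $\{x\in K:f(x)<\ell\}$.

A *real tree* is a metric space in which any two points are joined by a unique arc, and this arc is isometric to an interval. Its connected subsets are real trees, and are contractible. We use the following criterion [3, Chapter 3]. A connected metric space $(T,\delta)$ is a real tree if, for some $o\in T$, the quantity $(u|v)=\frac12(\delta(u,o)+\delta(v,o)-\delta(u,v))$ satisfies
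$$(u|v)\ge\min\{(u|w),(w|v)\}\quad\forall\,u,v,w\in T.\tag{4}$$

**Definition 2.1** Let $z\in K$. We say that $G$

(a) is *hereditarily convexlike* if (3) holds;

(b) is *$*$-quasiconvex at $z$* if $z\notin\operatorname{co}\{f<f(z)\}$ for every $p^*\in P^*$;

(c) is *one-dimensional near $z$* if $G=\gamma\circ\pi$ on a neighborhood $V$ of $z$, where $T$ is a real tree and $\pi:V\to T$ and $\gamma:T\to Y$ are continuous;

(d) has *rank at least two at $z$* if, for some continuous linear $\Lambda:Y\to\mathbb R^2$, the mapping $\Lambda\circ G$ is Fréchet differentiable at $z$ with surjective derivative.

Thus $G$ is $*$-quasiconvex exactly when it is so at every point. Factorization through trees has been studied in metric geometry, under hypotheses of a different nature [14, 15].

**Proposition 2.2**

(a) *$G$ is hereditarily convexlike if and only if*
$$[G(x),G(y)]\subseteq G([x,y])+P\quad\forall\,x,y\in K.\tag{5}$$

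(b) *If $\operatorname{int}P\neq\emptyset$, then $G$ is hereditarily convexlike if and only if (1) or (2) holds for each nonempty convex $C\subseteq K$ and each $w\in Y$.*

(c) *If $G$ is $*$-quasiconvex, then it is hereditarily convexlike. Here $K$ need not be open.*

(d) *If $G$ is not $*$-quasiconvex at $z$, there are $p^*\in P^\#$ and $\ell_0<f(z)$ with $z\in\operatorname{co}\{f<\ell_0\}$.*

(e) *If $G$ has rank at least two at $z$, or if $d\ge2$ and $G$ is injective near $z$, then $G$ is not one-dimensional near $z$.*

**Proof.** Part (a) is immediate.

(b): If $G(C)+P$ is convex and (1) fails, separating this set from $w-\operatorname{int}P$ gives (2). Conversely, let $C=[x,y]$, $v\in[G(x),G(y)]$, $e\in\operatorname{int}P$ and $\varepsilon>0$. For $w=v+\varepsilon e$ assertion (2) fails, so $v+\varepsilon e\in G(C)+P$. This set is closed, and (5) follows.

(c): This is the connectedness argument of [4, Proposition 3.10]. By separation from the closed convex set $[G(x),G(y)]-P$, that set contains $G([x,y])$. Hence the compact set
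$$\{(t,\theta)\in[0,1]^2:(1-\theta)G(x)+\theta G(y)-G((1-t)x+ty)\in P\}$$
has a nonempty convex fiber over each $t$, and is therefore connected. It contains $(0,0)$ and $(1,1)$, so every $\theta\in[0,1]$ occurs. This is (5).

(d): There are $p^*\in P^*$ and finitely many points $x_i$ with $f(x_i)<f(z)$ whose convex hull contains $z$. Add to $p^*$ a small positive multiple of an element of $P^\#$.

(e): Suppose that $G=\gamma\circ\pi$ near $z$. In the first case, $\Lambda(G-G(z))$ has winding number $\pm1$ about $0$ along a suitable small circle $\sigma$ centered at $z$. This loop in $\mathbb R^2\setminus\{0\}$ factors through the contractible set $\pi(\sigma)$, a contradiction. In the second case, $\pi$ would embed a circle in a tree. $\square$

## 3 The alternative theorem along segments

The next lemma shows that, under (3), whenever a strictly positive scalarization rises and returns to its initial value, the whole mapping returns to its initial value.

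**Lemma 3.1** *Let $G$ be hereditarily convexlike and $p^*\in P^\#$.*

(a) *Let $f(x)<f(u)$, and let $s$ be the point of $[u,x]$ farthest from $u$ such that $f\ge f(u)$ on $[u,s]$. Then $G(s)=G(u)$.*

(b) *For all distinct $a,b\in K$,*
$$f(a)=f(b)<f(u)\ \ \forall\,u\in\,]a,b[\quad\Longrightarrow\quad G(a)=G(b).\tag{6}$$

**Proof.** (a): We have $f(s)=f(u)$, and there are $s_n\in\,]s,x]$ with $s_n\to s$ and $f(s_n)<f(u)$. By (5), there are $t_n\in[u,s_n]$ such that
$$\tfrac12\big(G(u)+G(s_n)\big)-G(t_n)\in P.$$
Applying $p^*$ gives $f(t_n)<f(u)$. Hence $t_n\in\,]s,s_n]$, and $t_n\to s$. In the limit, $G(u)-G(s)\in P$. The strictly positive functional $p^*$ vanishes at this vector, so the vector is zero.

(b): Fix $m\in\,]a,b[$. For $f(a)<\ell<f(m)$, let $[a_\ell,b_\ell]$ be the component of $[a,b]\cap\{f\ge\ell\}$ that contains $m$, with $a_\ell$ on the side of $a$. Part (a), with $u=a_\ell$ and $x=b$, gives $G(a_\ell)=G(b_\ell)$. As $\ell\downarrow f(a)$, we have $a_\ell\to a$ and $b_\ell\to b$. $\square$

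For a nontrivial cone in the plane, this property is also sufficient.

**Theorem 3.2** *Let $Y=\mathbb R^2$ and $P\neq\{0\}$. The following are equivalent:*

(a) *$G$ is hereditarily convexlike;*

(b) *implication (6) holds for all $p^*\in P^\#$ and all distinct $a,b\in K$.*

**Proof.** Only (b) $\Rightarrow$ (a) remains. Let $S\subseteq K$ be a compact segment, $M=G(S)$ and $v\in\operatorname{co}(M)$. Minimizing an element of $P^\#$ over $(v-P)\cap\operatorname{co}(M)$ gives a point $w\in v-P$ such that
$$(w-P)\cap\operatorname{co}(M)=\{w\}.\tag{7}$$
It suffices to show that $w\in M$. This is clear if $w$ is an extreme point of $\operatorname{co}(M)$.

Suppose it is not. By (7), $w$ is not an interior point either. So $w\in\,]w_1,w_2[$ for an edge $[w_1,w_2]$ of $\operatorname{co}(M)$, where $w_i=G(s_i)$ and $s_i\in S$. Again by (7), the line $\mathbb R(w_2-w_1)$ meets $P$ only at $0$. It is therefore the kernel of some $p^*\in P^\#$.

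Moreover, $\ell\doteq\langle p^*,w\rangle$ is the minimum of $f$ on $S$. Otherwise $\operatorname{co}(M)$ would contain a half-disc centered at $w$ on the side $\{p^*<\ell\}$, contrary to (7).

By (6), $G$ takes the same value at the two ends of each component of $[s_1,s_2]\cap\{f>\ell\}$. Replace $G$ by that value on each such component. The result is a continuous path from $w_1$ to $w_2$ in $M\cap\{p^*=\ell\}$, and this path must pass through $w$. $\square$

We do not know whether the same criterion is sufficient when $\dim Y\geq3$.

## 4 Characterizing $*$-quasiconvexity through the alternative theorem

We now state the main result.

**Theorem 4.1** *Let $G$ be hereditarily convexlike and $z\in K$. Then $G$ is $*$-quasiconvex at $z$, or $G$ is one-dimensional near $z$.*

The idea is to apply (6) to many segments with a common endpoint, and so to show that $G$ is constant along pieces of the level sets of $f$. These level sets may be very irregular. We therefore work at points where they can be touched by ellipsoids.

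**Lemma 4.2** *Let $G$ be hereditarily convexlike, $p^*\in P^\#$ and $\ell\in\mathbb R$. Let $B$ and $B_n$ be open ellipsoids in $\{f>\ell\}$ such that each compact subset of $B$ lies in $B_n$ for large $n$. Let $a\in K\cap\partial B$ and $a_n\in K\cap\partial B_n$ satisfy $f(a)=f(a_n)=\ell$ and $a_n\to a$. If $a\in\operatorname{co}\{f<\ell\}$, then $G(a_n)=G(a)$ for all large $n$.*

**Proof.** Consider the open half-space that contains $B$ and is bounded by the tangent hyperplane at $a$. Since $\operatorname{co}\{f<\ell\}$ is an open set containing $a$, this half-space contains a point $q$ with $f(q)<\ell$. Then $]a,q[$ meets $B$. Choose $c\in\,]a,q[\,\cap B$ and a closed ball $Q_0\subseteq B$ centered at $c$, and put
$$Q_t\doteq(1-t)Q_0+tq\subseteq K,\qquad 0\le t\le1.$$

Let $\theta\in\,]0,1]$ be the first parameter at which $Q_\theta$ meets $\{f\le\ell\}$, and let $b$ be a common point. For $m\in Q_0$ and $0\le t<1$ we have $(1-t)m+tb\in Q_{t\theta}$. Hence
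$$f(b)=\ell,\qquad f>\ell\ \text{ on }[m,b[\quad\forall\,m\in Q_0.\tag{8}$$

Write $b=(1-\theta)c'+\theta q$ with $c'\in Q_0$, and $\theta(q-c)=\kappa(c-a)$ with $\kappa>0$. Then
$$\frac{b+\kappa a}{1+\kappa}=c+\frac{1-\theta}{1+\kappa}(c'-c)\in\operatorname{int}Q_0.$$
For large $n$ it follows that $m_n\doteq(b+\kappa a_n)/(1+\kappa)\in Q_0\subseteq B_n$. We have $f>\ell$ on $[m_n,b[$ by (8), and on $[m_n,a_n[$ because this segment lies in $B_n$. Thus $f>\ell$ on $]a_n,b[$, and (6) gives $G(a_n)=G(b)$. The same argument with $a$ and $B$ gives $G(a)=G(b)$. $\square$

**Proof of Theorem 4.1.** Assume that $G$ is not $*$-quasiconvex at $z$, and take $p^*$ and $\ell_0$ from Proposition 2.2(d). The set $D\doteq\operatorname{co}\{f<\ell_0\}$ is open and contains $z$. Fix $x_0$ with $f(x_0)<\ell_0$. Choose a thin open ellipsoid $W$ with
$$[z,x_0]\subseteq W\subseteq\overline W\subseteq D,$$
and a closed ball $V\subseteq W\cap\{f>\ell_0\}$ centered at $z$.

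*Step 1: a locally constant mapping at each level.* Let $\ell\ge\ell_0$ and $u\in U_\ell\doteq W\cap\{f>\ell\}$. The ellipsoids $u+r(W-u)$, $0<r\le1$, increase with $r$, and the last one contains $x_0$. Let $r_\ell(u)\in\,]0,1[$ be the largest $r$ for which $f>\ell$ on the ellipsoid, and denote that ellipsoid by $B_\ell(u)$.

By maximality, $f=\ell$ at some point of $\partial B_\ell(u)$. We call such points *contact points*. The open segment between two contact points lies in $B_\ell(u)$. By (6), $G$ therefore takes a single value $\Gamma_\ell(u)$ at all of them.

The function $r_\ell$ is continuous. Indeed, if $r<r_\ell(u)$, then $f>\ell$ on the compact set $u+r(\overline W-u)$. If $r_\ell(u)<r\le1$, then the open set $u+r(W-u)$ contains a point where $f=\ell$. Both facts persist under small changes of $u$.

Suppose that $u_n\to u$ in $U_\ell$ and $\Gamma_\ell(u_n)\ne\Gamma_\ell(u)$ for all $n$. Along a subsequence, contact points $a_n$ of $B_\ell(u_n)$ converge to a contact point $a$ of $B_\ell(u)$. Since $a\in D\subseteq\operatorname{co}\{f<\ell\}$, Lemma 4.2 gives a contradiction. So $\Gamma_\ell$ is locally constant on $U_\ell$.

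*Step 2: recovering $G$.* We claim that
$$\Gamma_\ell(u)\to G(u)\quad\text{as }\ell\uparrow f(u),\qquad\forall\,u\in V.\tag{9}$$
Let $j$ be the Minkowski functional of $W-u$. As $\ell\uparrow f(u)$,
$$r_\ell(u)=\min\{j(x-u):x\in W,\ f(x)\le\ell\}\ \downarrow\ r\doteq\inf\{j(x-u):x\in W,\ f(x)<f(u)\}.$$

Let $a_\ell$ be a contact point of $B_\ell(u)$. Lemma 3.1(a) gives $s_\ell\in[u,a_\ell]$ with $G(s_\ell)=G(u)$, and $s_\ell$ is a limit of points of $W$ at which $f<f(u)$. Hence $j(s_\ell-u)\ge r$, and
$$j(a_\ell-s_\ell)=r_\ell(u)-j(s_\ell-u)\le r_\ell(u)-r\to0.$$
Since $W$ is bounded, $a_\ell-s_\ell\to0$. The uniform continuity of $G$ on $\overline W$ now yields (9).

*Step 3: the tree.* We use the standard tree of superlevel sets of a function. For $u,v\in V$, let $m(u,v)$ be the supremum of $\min_\sigma f$ over all paths $\sigma$ in $V$ from $u$ to $v$. Then
$$\min\{m(u,w),m(w,v)\}\le m(u,v)\le\min\{f(u),f(v)\}.\tag{10}$$
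Consequently $\delta(u,v)\doteq f(u)+f(v)-2m(u,v)$ is a pseudometric. Let $T$ be the associated metric space and $\pi:V\to T$ the projection.

The distance $\delta(u,v)$ is at most twice the oscillation of $f$ on $[u,v]$. So $\pi$ is continuous, and $T$ is compact and connected. If the base point $o$ minimizes $f$ on $V$, then $(u|v)=m(u,v)-f(o)$. Thus (10) gives (4), and $T$ is a real tree.

Suppose that $\delta(u,v)=0$, that is, $f(u)=f(v)=m(u,v)$. For each $\ell\in[\ell_0,f(u)[$, the points $u$ and $v$ are joined by a path in $U_\ell$. Step 1 gives $\Gamma_\ell(u)=\Gamma_\ell(v)$, and (9) gives $G(u)=G(v)$. Hence $G=\gamma\circ\pi$ on $V$ for some $\gamma:T\to Y$. Since $V$ is compact, $\pi$ is a quotient mapping, so $\gamma$ is continuous. $\square$

Together with Proposition 2.2, the theorem shows that the hypothesis of the alternative theorems in [5, 13] cannot be weakened for continuous mappings that are nowhere one-dimensional.

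**Corollary 4.3** *Assume that there is no point near which $G$ is one-dimensional. The following are equivalent, where (c) is included only if $\operatorname{int}P\ne\emptyset$:*

(a) *$G$ is $*$-quasiconvex;*

(b) *$G(C)+P$ is convex for every convex $C\subseteq K$;*

(c) *exactly one of (1) and (2) holds for each nonempty convex $C\subseteq K$ and each $w\in Y$.*

**Remark 4.4** The points near which $G$ is one-dimensional form an open set. By Proposition 2.2(e), the hypothesis of Corollary 4.3 therefore holds in each of these cases:

- $d\ge2$ and $G$ is injective;
- $G$ has rank at least two on a dense set;
- $G:K\to\mathbb R^m$ is real-analytic and has rank at least two at one point.

The following examples show the limits of Theorem 4.1. In all of them, $Y=\mathbb R^2$ and $P=\mathbb R^2_+$.

**Example 4.5** *The range may be large in the second case.* Let $\gamma:[0,1]\to[0,1]^2$ be the curve of [8], and let $h:K\to[0,1]$ be continuous and onto. Then $\gamma\circ h$ is hereditarily convexlike and one-dimensional near every point, yet its range is a square.

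**Example 4.6** *Trees cannot be replaced by intervals.* On $\mathbb R^2$, let $G(x)=x_1x_2\,e(x)$. Here $e(x)=(1,2)$ on the open first quadrant, $e(x)=(2,1)$ on the open third quadrant, and $e(x)=(1,1)$ elsewhere.

Let $\mu$ be the minimum of $x_1x_2$ on a compact segment $S$. If $\mu>0$, then $G(S)$ is a segment. If $\mu\le0$, then $G(S)+P=(\mu,\mu)+P$. So (5) holds.

The points $\pm(1,-1)$ show that $G$ is not $*$-quasiconvex at $0$. Moreover, $G$ is injective on the union of the three rays through $(1,1)$, $(-1,-1)$ and $(1,-1)$. A tripod does not embed in $\mathbb R$, so $G$ factors through no continuous real function near $0$.

**Example 4.7** *Both cases may occur for one mapping.* Put $\rho(x)=|x|^2-1$ on $\mathbb R^2$, and let $\Delta$ be the closed unit disc. Set $G=(\rho,(4+x_1)\rho)$ on $\Delta$, and $G=(\sin^2\rho,\sin^2\rho)$ outside $\Delta$.

Both components are convex and nonpositive on $\Delta$. If a convex set $C$ meets $\Delta$, then $G(C)+P=G(C\cap\Delta)+P$ is convex. Otherwise $G(C)$ is an interval of the diagonal. Thus (3) holds. The mapping has rank two at $(0,\frac12)$, but it is not $*$-quasiconvex.

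**Example 4.8** *Lower semicontinuity, which suffices in [4] for the direct implication, does not suffice for the converse.* On $]0,1[^2$, let $G(x)=x+k(x)(1,1)$, where $k=0$ for $x_1\le\frac13$, $k=1$ for $x_1\ge\frac23$, and $k=2$ in between.

This mapping is injective and has lower semicontinuous components, the first of which is not quasiconvex. If $C$ is convex, the subset $C'$ on which $k$ attains its minimum over $C$ is convex. Hence $G(C)+P=G(C')+P$ is convex.

## 5 Some applications

### 5.1 Convexity-preserving mappings

A mapping on $K$ is *linear-fractional* if it equals $A/\beta$, where $A$ is affine and $\beta$ is a real affine function, positive on $K$. We need the following theorem of Páles [7, Theorem 2]. If $B$ is convex, $G(B)$ lies in no line, and $G(]x,y[)\subseteq\,]G(x),G(y)[$ for all $x,y\in B$, then $G$ is linear-fractional on $B$. Here $]c,c[$ means $\{c\}$.

**Theorem 5.1** *Let $G:K\to\mathbb R^m$ be continuous and take convex sets to convex sets. Then at least one of the following holds:*

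(a) *$G$ is linear-fractional on $K$;*

(b) *$G$ is one-dimensional near every point of $K$, except possibly at boundary points of open convex sets on which $G$ is constant.*

*In particular, (a) holds if $G$ has rank at least two at a single point.*

**Proof.** We apply the previous results with $P=\{0\}$. Suppose that (b) fails at a point. We may take this point to be $0$, with $G(0)=0$. Then $G(K)$ lies in no line, and $G$ is constant on no open convex set whose closure contains $0$. By Theorem 4.1, $G$ is $*$-quasiconvex at $0$. We first record three facts, in which $p^*$ is arbitrary.

(i) *If $f$ is constant on $[u,v]$, $u\ne v$, but not on the whole chord of $K$ through $u$ and $v$, then $G(u)=G(v)$.* After changing the sign of $p^*$ if necessary, there is $x$ on the chord with $f(x)<f(u)$. Lemma 3.1(a) produces the same point $s$ for $[u,x]$ and for $[v,x]$.

(ii) *If $f$ is constant on a nonempty open convex $W\subseteq K$, but not on $K$, then $G$ is constant on $W$.* Given $u\in W$, choose a basis $e_1,\dots,e_d$ with $u+e_i\in K$ and $f(u+e_i)\neq f(u)$. These conditions persist near $u$. By (i), $G$ is constant near $u$ along each direction $e_i$, so it is locally constant on $W$.

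(iii) *If $W\subseteq K$ is open and convex and $G(W)$ lies in a line, then $G$ is constant on $W$.* Apply (ii) to a functional that is constant on this line but not on $G(K)$.

*Step 1.* We show that, for every $p^*$,
$$f(x)<0,\ f(y)<0\quad\Longrightarrow\quad f\le0\ \text{ on }[x,y].\tag{11}$$
We may assume that $f\not\equiv0$. The open convex sets $\operatorname{co}\{f<0\}$ and $\operatorname{co}\{f>0\}$ miss the origin. They therefore lie in $\{\xi<0\}$ and $\{\eta>0\}$, respectively, for some nonzero linear forms $\xi,\eta$.

If $\eta$ were not a positive multiple of $\xi$, then $f$ would vanish on the nonempty open convex set $K\cap\{\xi>0,\ \eta<0\}$. The closure of this set contains $0$, and $G$ would be constant on it by (ii). This has been excluded. So we may take $\eta=\xi$, and (11) follows.

*Step 2.* There is a point at which $G\neq0$ and near which $G$ is not constant, since otherwise a nonzero fiber of $G$ would be open and closed in $K$. Choose an open ball $B$ about this point and a functional $p_0^*$ that is positive on $G(B)$. By (iii), $G(B)$ lies in no line. For $x,y\in B$ we have
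$$G([x,y])\subseteq\operatorname{cone}([G(x),G(y)]).\tag{12}$$
Indeed, if some $p^*$ were nonpositive on this cone and positive at a point of $G([x,y])$, then $p^*-\varepsilon p_0^*$ would violate (11). We next improve (12) to
$$G([x,y])\subseteq[G(x),G(y)]\quad\forall\,x,y\in B.\tag{13}$$

First let $G(x)$ and $G(y)$ be linearly independent. Suppose that distinct points $u,v\in[x,y]$ are mapped into one ray from the origin. By (12), so is $[u,v]$. Applying (i) to a functional that vanishes on the ray, but not at both $G(x)$ and $G(y)$, gives $G(u)=G(v)$. Thus $G([x,y])$ meets each ray of the cone in (12) at most once. It contains $[G(x),G(y)]$, which meets all these rays, so the two sets are equal.

By continuity, (13) also holds for limits of such pairs $(x,y)$. For any other pair, $G$ maps two small balls about $x$ and $y$ into one ray. By (12), it maps their convex hull into that ray, and by (iii) it is constant there. This proves (13).

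*Step 3.* We verify the hypothesis of Páles' theorem on $B$. By (13), it suffices to rule out $G(u)=G(x)\neq G(y)$ with $u\in\,]x,y[$. Suppose that this occurs. Choose $v\in B$ with $G(v)$ off the line through $G(x)$ and $G(y)$, and then $p^*$ such that
$$\ell\doteq f(x)=f(v)<f(y).$$
By (13), the subsets $B_-$, $B_0$, $B_+$ of $B$ on which $f<\ell$, $f=\ell$, $f>\ell$ are convex. If $B_0$ had interior points, (ii) would give $G(v)=G(x)$. So $B_0$ has empty interior.

The open convex set $B_+$ misses $u$, so it lies in a half-space $\{\xi>\xi(u)\}$. The open convex set $B_-$ is then dense in $B\cap\{\xi<\xi(u)\}$, and hence contains it. But $\xi(y)>\xi(u)$ implies $\xi(x)<\xi(u)$, whereas $x\in B_0$. This is a contradiction. Therefore $G=A/\beta$ on $B$, with $A,\beta$ affine and $\beta>0$ on $B$.

*Step 4.* It remains to extend this formula to $K$. Put $\hat A=(A,\beta)$, and let $y\in K$ with $\hat A(y)\neq0$. Since $G(B)$ lies in no line, there are $x_1,x_2\in B$ such that $\hat A(x_1),\hat A(x_2),\hat A(y)$ are linearly independent.

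On $B\cap[x_i,y]$, the mapping $(G,1)$ is nonconstant and takes values in $E_i\doteq\operatorname{span}\{\hat A(x_i),\hat A(y)\}$. Applying (i) to the functionals that annihilate $E_i$ gives $(G(y),1)\in E_i$. Since $E_1\cap E_2=\mathbb R\hat A(y)$, we obtain $A(y)=\beta(y)G(y)$. This identity is trivial when $\hat A(y)=0$, so it holds throughout $K$.

If $\beta$ had a zero in $K$, then $A$ would vanish on the hyperplane $\{\beta=0\}$, and $A/\beta$ would be constant. Hence $\beta>0$ on $K$, which proves (a).

Finally, let $G$ have rank at least two at $z$. Then $G$ is not one-dimensional near $z$. Nor is it constant on an open convex set whose closure contains $z$, for then the derivative in Definition 2.1(d) would vanish. So (b) fails. $\square$

The exceptional points in (b) form a relatively closed, nowhere dense set. There are none if $G$ is constant on no nonempty open set. We do not know whether they can occur at all, or whether the local factorizations can be combined into a global one.

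### 5.2 Characterizing the zero duality gap on all convex subsets

Let $f_0:K\to\mathbb R$, $g:K\to\mathbb R^n$ and $h:K\to\mathbb R^m$ be continuous. For a nonempty compact convex set $C\subseteq K$ and $(b,c)\in\mathbb R^n\times\mathbb R^m$, consider the primal and dual values
$$\mu\doteq\inf\{f_0(x):x\in C,\ g(x)\le b,\ h(x)=c\},$$
$$\nu\doteq\sup_{\lambda\ge0,\ \eta\in\mathbb R^m}\ \min_{x\in C}\big\{f_0(x)+\langle\lambda,g(x)-b\rangle+\langle\eta,h(x)-c\rangle\big\},$$
with $\inf\emptyset=+\infty$. We set $G=(f_0,g,h)$ and $P=\mathbb R_+^{1+n}\times\{0\}$.

**Theorem 5.2** *Consider the following assertions:*

(a) *$\mu=\nu$ for all $C$, $b$ and $c$;*

(b) *$G$ is hereditarily convexlike;*

(c) *every Lagrangian $f_0+\langle\lambda,g\rangle+\langle\eta,h\rangle$ with $\lambda\ge0$ is quasiconvex on $K$;*

(d) *there is an affine function $\beta$, positive on $K$, such that $\beta f_0$ and all $\beta g_i$ are convex and $\beta h$ is affine.*

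*Then (a) and (b) are equivalent. They are equivalent to (c) if there is no point near which $G$ is one-dimensional. They are equivalent to (d) if $h$ has rank at least two at some point.*

**Proof.** (a) $\Rightarrow$ (b): Let $(t,b,c)\in[G(x),G(y)]$ and $C=[x,y]$. Then $\nu\le t$, so $\mu\le t$. By compactness, $(t,b,c)\in G(C)+P$.

(b) $\Rightarrow$ (a): We always have $\nu\le\mu$. If $t<\mu$, then $(t,b,c)$ lies outside the closed convex set $G(C)+P$. Separation gives $\alpha\ge0$, $\lambda\ge0$ and $\eta$ such that
$$\min_C\big\{\alpha(f_0-t)+\langle\lambda,g-b\rangle+\langle\eta,h-c\rangle\big\}>0.$$
This inequality survives a small increase of $\alpha$. We may thus divide by $\alpha$, and obtain $\nu>t$.

Quasiconvexity is preserved by positive multiples and pointwise limits, so (c) says that $G$ is $*$-quasiconvex. The statement about (c) now follows from Corollary 4.3.

To treat (d), let $\beta$ be affine and positive on $K$. For $x,y\in K$, put $x_t=(1-t)x+ty$ and $\theta(t)=t\beta(y)/\beta(x_t)$. The function $\theta$ is a bijection of $[0,1]$, and $\beta$ satisfies (d) exactly when
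$$(1-\theta(t))G(x)+\theta(t)G(y)-G(x_t)\in P\quad\forall\,x,y\in K,\ t\in[0,1].\tag{14}$$
Thus (d) implies (5), and hence (b).

Conversely, assume (b) and the rank condition on $h$. Then $h$ takes convex sets to convex sets, so $h=A/\beta$ by Theorem 5.1. Let $h(x)\ne h(y)$. By (5), for each $t$ there is $s\in[0,1]$ with
$$(1-\theta(t))G(x)+\theta(t)G(y)-G(x_s)\in P.$$
The $h$-component of this relation reads $(\theta(t)-\theta(s))(h(y)-h(x))=0$, so $s=t$. This proves (14) for all pairs with $h(x)\neq h(y)$. These pairs are dense, because $h$ is a nonconstant rational mapping. By continuity, (14) holds for all pairs. $\square$

Condition (d) says that the transformation of Charnes and Cooper [2] turns the problem into a convex one.

### 5.3 Characterizing the hereditarily convexlike polynomial mappings

For polynomials, the alternative in Theorem 4.1 becomes global and the tree can be taken to be an interval. We use the following extension of Lüroth's theorem [11, Section 1.2]. If a field between $\mathbb R$ and $\mathbb R(x_1,\dots,x_d)$ has transcendence degree one and contains a nonconstant polynomial, then it equals $\mathbb R(h)$ for some polynomial $h$.

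**Theorem 5.3** *Let $G:K\to\mathbb R^m$ be polynomial. The following are equivalent:*

(a) *$G$ is hereditarily convexlike;*

(b) *$G$ is $*$-quasiconvex, or $G=\gamma\circ h$, where $h$ is a real polynomial and $\gamma$ is a polynomial curve that is $*$-quasiconvex on the interval $h(K)$.*

**Proof.** (b) $\Rightarrow$ (a): Use Proposition 2.2(c) and the fact that $h$ maps convex sets onto intervals.

(a) $\Rightarrow$ (b): If the Jacobian of $G$ has rank at least two somewhere, Corollary 4.3 and Remark 4.4 apply. The case of constant $G$ is trivial. In the remaining case the field $\mathbb R(G_1,\dots,G_m)$ has transcendence degree one, so it equals $\mathbb R(h)$ for a polynomial $h$.

Write $G_i=a_i(h)/b_i(h)$ with $a_i,b_i$ coprime. By Bézout's identity, $b_i(h)$ divides $1$, so $b_i$ is constant. Hence $G=\gamma\circ h$ with $\gamma$ polynomial. Since $h$ is a rational function of $G$, the curve $\gamma$ is injective outside a finite set.

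Every compact subinterval of $h(K)$ is the image of a segment under $h$. Therefore $\gamma$ is hereditarily convexlike on $I\doteq\operatorname{int}h(K)$.

Suppose that $\gamma$ is not $*$-quasiconvex at some $t_0\in I$, and take $p^*\in P^\#$ from Proposition 2.2(d). For each $\ell$ slightly below $\langle p^*,\gamma(t_0)\rangle$, the component of $\{\langle p^*,\gamma\rangle>\ell\}$ containing $t_0$ has both endpoints in $I$. By (6), $\gamma$ takes the same value at these two endpoints. Different levels give disjoint pairs of points, which contradicts injectivity outside a finite set. So $\gamma$ is $*$-quasiconvex on $I$, and by continuity on $h(K)$. $\square$

## References

[1] Artstein-Avidan S., Florentin D. and Milman V. (2012), Order isomorphisms on convex functions in windows, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2050, Springer, 61–122.

[2] Charnes A. and Cooper W.W. (1962), Programming with linear fractional functionals, *Naval Research Logistics Quarterly*, 9, 181–186.

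[3] Evans S.N. (2008), *Probability and Real Trees*, Lecture Notes in Mathematics 1920, Springer.

[4] Flores-Bazán F., Hadjisavvas N. and Vera C. (2007), An optimal alternative theorem and applications to mathematical programming, *J. of Global Optimization*, 37, 229–243.

[5] Jeyakumar V., Oettli W. and Natividad M. (1993), A solvability theorem for a class of quasiconvex mappings with applications to optimization, *J. of Mathematical Analysis and Applications*, 179, 537–546.

[6] Kubiś W., Morawiec J. and Zürcher T. (2020), Monotone mappings and lines, arXiv:2004.14301.

[7] Páles Zs. (2012), Characterization of segment and convexity preserving maps, arXiv:1212.1268.

[8] Paszkiewicz A. (2024), The convex Peano curve does exist, arXiv:2407.03016.

[9] Popovici N. (2000), Convexité au sens direct ou inverse et applications dans l'optimisation vectorielle, *Revue d'Analyse Numérique et de Théorie de l'Approximation*, 29, no. 1.

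[10] Ruiz Galán M. (2016), A theorem of the alternative with an arbitrary number of inequalities and quadratic programming, arXiv:1610.00888.

[11] Schinzel A. (2000), *Polynomials with Special Regard to Reducibility*, Cambridge University Press.

[12] Schöpf P. (1981), Konvexitätstreue und Linearität von Abbildungen, *Mathematische Zeitschrift*, 177, 533–540.

[13] Tanaka T. (1994), Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, *J. of Optimization Theory and Applications*, 81, 355–377.

[14] Wenger S. and Young R. (2014), Lipschitz homotopy groups of the Heisenberg groups, *Geometric and Functional Analysis*, 24, 387–402.

[15] Züst R. (2014), Some results on maps that factor through a tree, arXiv:1408.5619.
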